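# Horizon-Free Convergence of Retraining for Long-Term Fairness with Logistic Decisions and Finite Stationary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang (2022) learn long-term fair decision models by repeated risk minimization (RRM). For smooth, strongly convex losses, their analysis gives linear convergence when a feedback strength $q$ is below $1/(2T)$, where $T$ is the number of transitions in the horizon. We show that the horizon can be removed from this condition. If decisions are logistic in an affine score and the attributes follow stationary dynamics on $n$ values, RRM converges linearly at every horizon once $q<1/(8n^2\log_2(2n))$. No mixing assumption is needed, and the threshold is optimal up to a factor $O(\log n)$. The proof rests on a perturbation bound for Markov chains that is uniform in time. On arbitrary bounded attribute spaces, we show that the threshold is $(1+o(1))\sqrt{\pi/(2T)}$ for such logistic decisions, and exactly $1/T$ for general decisions.

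## 1 Introduction

A lending rule changes the credit profiles on which it will later be applied, so its fairness has to be judged after many rounds of use. Hu and Zhang (2022) measure this long-term fairness by a path-specific causal effect at a time $t^*$. The distribution at that time depends on the rule. They therefore train by repeated risk minimization (RRM), which fits a new model to the distributions induced by the current one.

Their Theorem 1 concerns $\beta$-jointly smooth, $\gamma$-strongly convex losses and $c$-sensitive attributes in a space of diameter $m$. Write

$$T=t^*-1,\qquad q=\frac{\beta mc}{\gamma}.$$

The theorem gives linear convergence to a stable point when $2qT<1$. (It is printed as $2mc(t^*-1)<\beta/\gamma$. The result of Perdomo et al. (2020) on which it rests requires $\gamma/\beta$, and Section 4 shows that the printed version is insufficient. We compare with the corrected version.)

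For any fixed feedback strength, this guarantee is lost once the horizon is long. One could restore it by assuming that the population quickly forgets its past. However, disadvantage that persists is the reason for studying long-term fairness in the first place.

We prove that RRM converges at the linear rate $qH$ whenever $qH<1$, with $H$ as in the following table. Every row keeps the assumptions of Hu and Zhang. "Logistic" means the sigmoid of a score that is affine in the parameters, which is the decision model they implement.

| Additional assumptions | Sufficient $H$ (previously $2T$) | Necessary $H$ |
|---|---|---|
| None | $T$ | $T$ |
| Logistic decisions | $(1+o(1))\sqrt{2T/\pi}$ | $(1-o(1))\sqrt{2T/\pi}$ |
| Logistic decisions, stationary dynamics on $n$ values, all horizons | $8n^2\log_2(2n)$ | $\Omega(n^2)$ |

The last row is our main result. It allows absorbing states, periodicity and arbitrarily slow mixing. We also show that no horizon-free bound survives if any one of its three assumptions is simply dropped.

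The main tool is a statement about Markov chains. Changing the entries of an $n$-state transition matrix by a relative amount $\epsilon$ changes the distribution at every time by $O(\epsilon n^2\log n)$ in total variation.

**Related Work.** Perdomo et al. (2020) proved that RRM contracts when the distribution map has Wasserstein sensitivity below $\gamma/\beta$, and Khorsandi et al. (2024) studied the tightness of such rates. Brown, Hod and Kalemaj (2022) treat stateful populations whose transition map is contractive. Just beyond the contraction threshold, finding a stable point is PPAD-hard in general (Anagnostides et al. 2026), although stable mixtures of models can still be found (Farina and Perdomo 2026a,b). The single-model guarantees in these works take the sensitivity as given. We determine how large it can be in a sequential decision process.

For Markov chains, the standard bounds that are uniform in time depend on a mixing rate (Mitrophanov 2005). The closest mixing-free result is that of O'Cinneide (1993), who bounds the effect of relative perturbations on the *stationary* distribution by $O(\epsilon n)$. Solan (2003) gives bounds of this kind for discounted values. The entrywise bounds of Xue and Ye (2008) for matrix exponentials grow with time. We know of no earlier bound for distributions at a fixed time that is polynomial in $n$ and free of both time and mixing. Our lower bound shows that O'Cinneide's linear dependence on $n$ does not extend to this setting.

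The square-root bound uses two classical tools: the likelihood-ratio identity of policy gradients (Williams 1992) and Lindeberg's replacement method. Our examples draw on finite-memory tests of a biased coin (Hellman and Cover 1970; Brody and Verbin 2010) and on the tribes function (Ben-Or and Linial 1985).

## 2 Preliminaries

Vector norms are Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_*$ is the sum of the singular values. Total variation distance $d_{TV}$ is half the $L^1$ distance, and $\sigma(u)=1/(1+e^{-u})$. We assume $T\ge1$ and $c>0$.

### 2.1 Sequential Decision Model

Attributes lie in a metric space $\mathcal X$ of diameter $m$, and parameters range over $\mathbb R^d$. Each post-intervention distribution in the objective of Hu and Zhang is the law of $X^t$, for some $t\le t^*$, in a process

$$X^1\sim\mu,\qquad \Pr(Y^t=1\mid X^t)=p_\theta(X^t),\qquad X^{t+1}\sim P_t(\cdot\mid X^t,Y^t).$$

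Here $Y^t\in\{-1,1\}$, and $p_\theta(x)$ is continuously differentiable in $\theta$. The intervention on the protected attribute $S\in\{s^+,s^-\}$ selects $\mu$ and the value of $S$ given to the model. We suppress that value in the notation.

Let $\bar P_t(\cdot\mid x)$ be the average of the two kernels $P_t(\cdot\mid x,\pm1)$, and write

$$P_t(dx'\mid x,\pm1)=(1\pm\xi_t(x,x'))\,\bar P_t(dx'\mid x).$$

Then $|\xi_t|\le1$ and $\int\xi_t\,d\bar P_t=0$. The transition from $X^t$ to $X^{t+1}$ has density

$$k_{t,\theta}(x,x')=1+(2p_\theta(x)-1)\,\xi_t(x,x')$$

with respect to $\bar P_t$.

**Definition 1 (Hu and Zhang).** The attributes are *$c$-sensitive* if $\|\nabla_\theta p_\theta(x)\|\,|\xi_t(x,x')|\le c$ for all $\theta\in\mathbb R^d$ and all $t,x,x'$.

For discrete attributes this is their inequality $\|\sum_y\nabla_\theta P_\theta(y\mid x)P_t(x'\mid x,y)\|\le c\sum_yP_t(x'\mid x,y)$.

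**Definition 2.** Decisions are *logistic* if $p_\theta(x)=\sigma(\langle\theta,f(x)\rangle+f_0(x))$ for some functions $f$ and $f_0$. The dynamics are *stationary* if $P_t$ does not depend on $t$.

Stationarity places no restriction on the initial law $\mu$.

### 2.2 Loss Function and Repeated Risk Minimization

The utility loss is evaluated on fixed data. The long-term and short-term fairness losses are evaluated on post-intervention distributions $D_j(\vartheta)$, where $\vartheta$ is the deployed parameter. After division by the total weight of the fairness terms, the objective has the form

$$l(\theta;\vartheta)=l_0(\theta)+\sum_jw_j\,\mathbb E_{X\sim D_j(\vartheta)}\,\ell_j(\theta;X),\qquad w_j\ge0,\quad\sum_jw_j=1.$$

Each $\ell_j$ is a surrogate loss $\phi(\pm h_\theta(x))$ of the score $h_\theta$, together with any ridge penalty. Our *standing assumptions* are those of Hu and Zhang:

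- $l_0$ is convex and differentiable, and each $\ell_j$ is $\gamma$-strongly convex in $\theta$.
- Each $\nabla_\theta\ell_j$ is $\beta$-Lipschitz in $\theta$ and in $x$.
- The attributes are $c$-sensitive.

RRM is the iteration $\theta_{i+1}=G(\theta_i)$, where $G(\vartheta)=\arg\min_\theta l(\theta;\vartheta)$. A *stable point* is a fixed point of $G$. As in their theorem, expectations are exact.

## 3 Convergence Analysis of RRM

### 3.1 Sensitivity over a Given Horizon

We begin with the contraction argument of Perdomo et al. (2020), stated in total variation.

**Lemma 1.** *If $d_{TV}(D_j(\vartheta),D_j(\vartheta'))\le\varepsilon\|\vartheta-\vartheta'\|$ for all $j,\vartheta,\vartheta'$, then $G$ is $(\beta m\varepsilon/\gamma)$-Lipschitz.*

*Proof.* Put $\theta=G(\vartheta)$ and $\theta'=G(\vartheta')$. Strong convexity and the two optimality conditions give

$$\gamma\|\theta-\theta'\|\le\|\nabla l(\theta;\vartheta')\|=\|\nabla l(\theta;\vartheta')-\nabla l(\theta;\vartheta)\|.$$

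For a unit vector $v$, the values of $x\mapsto\langle v,\nabla\ell_j(\theta;x)\rangle$ lie in an interval of length $\beta m$. The right side is therefore at most $\beta m\varepsilon\|\vartheta-\vartheta'\|$. ∎

In general, the effects of successive decisions can add up. For logistic decisions they form a martingale with bounded increments and largely cancel. Define

$$H_T=\min\Big\{\sqrt T,\ \sqrt{2(T+1)/\pi}+\tfrac13(1+\ln T)\Big\}.$$

**Lemma 2.** *Suppose the attributes are $c$-sensitive.*

*(a) The law of $(X^1,\dots,X^{t^*})$ is $cT$-Lipschitz in $\theta$ for $d_{TV}$.*

*(b) For logistic decisions it is $cH_T$-Lipschitz, and $\|\nabla_\theta k_{t,\theta}\|\le4c\,k_{t,\theta}$.*

The proof is in Appendix A.

### 3.2 Sensitivity over All Horizons

The last inequality of Lemma 2 says that a change of parameters perturbs each transition probability by a small *relative* amount. Slow decay need not amplify such a perturbation, but long-lived oscillation can. The next lemma limits the total oscillation that $n$ states can support.

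**Lemma 3.** *Let $N$ be an $n\times n$ stochastic matrix with positive entries and eigenvalues $1,\mu_1,\dots,\mu_{n-1}$. Then*

$$\sum_{j=1}^{n-1}\frac{|1-\mu_j|}{\operatorname{Re}(1-\mu_j)}\le(n-1)\log_2(2n).$$

The classical sector bound of Dmitriev and Dynkin (1946) makes each summand $O(n)$. Lemma 3 shows that their average is $O(\log n)$. Its proof, in Appendix B, uses effective resistances.

**Lemma 4.** *Let $K$ be any $n\times n$ stochastic matrix. Let $\Delta$ be a real matrix with zero row sums and $|\Delta(x,y)|\le K(x,y)$ for all $x,y$. Then, for every $T\ge1$,*

$$\Big\|\sum_{t=0}^{T-1}K^t\Delta K^{T-1-t}\Big\|_\infty\le4n^2\log_2(2n).$$

The sum is the derivative of $K^T$ in the direction $\Delta$. Integrating along a segment shows that stochastic matrices with $|K-K'|\le\epsilon\min(K,K')$ entrywise satisfy

$$\sup_T\|K^T-K'^{\,T}\|_\infty\le4\epsilon n^2\log_2(2n).$$

The proof is in Appendix C. It perturbs one row at a time and expresses the effect through generating functions $\nu_\pm$ of return times. It then applies Lemma 3 to the matrices $\nu_\pm(K)$.

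### 3.3 The Convergence Theorem

**Theorem 1.** *Under the standing assumptions, let $q=\beta mc/\gamma$ and $T=t^*-1$, and take*

*(a) $H=T$ in general;*

*(b) $H=H_T$ if decisions are logistic;*

*(c) $H=8n^2\log_2(2n)$ if decisions are logistic, the dynamics are stationary and $|\mathcal X|\le n$.*

*If $qH<1$, there is a unique stable point $\theta^\star$, and RRM from any $\theta_0$ satisfies*

$$\|\theta_i-\theta^\star\|\le(qH)^i\,\|\theta_0-\theta^\star\|.$$

*In case (c), neither the condition nor the rate depends on $t^*$.*

*Proof.* By Lemma 1 and Banach's fixed point theorem, it suffices to show that each $D_j$ is $cH$-Lipschitz for $d_{TV}$. Lemma 2 gives this in cases (a) and (b).

In case (c), $D_j(\theta)=\mu K_\theta^{\,t}$ for some $t\le T$, where $K_\theta(x,x')=k_\theta(x,x')\bar P(x'\mid x)$. Let $v$ be a unit vector. By Lemma 2(b), the matrix $\Delta=\partial_vK_\theta/(4c)$ satisfies the hypotheses of Lemma 4. Hence

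$$\tfrac12\|\partial_v(\mu K_\theta^{\,t})\|_1\le\tfrac12\cdot4c\cdot4n^2\log_2(2n)=cH.$$

Integration along a segment finishes the proof. ∎

The argument also covers nonlinear scores and models that explore.

**Corollary 1.** *Under the standing assumptions, suppose that one of the following holds for all $\theta$ and $x$:*

- *$p_\theta(x)=\sigma(h_\theta(x))$ with $\|\nabla_\theta h_\theta(x)\|\le\kappa$;*
- *$p_\theta(x)\in[p_0,1-p_0]$ with $p_0>0$, and $\kappa=c/p_0$.*

*Then the conclusion of Theorem 1 holds with $qH$ replaced by $\beta m\kappa\sqrt T/(2\gamma)$, provided this is below $1$. For stationary dynamics on $n$ values, the same is true with $2\beta m\kappa n^2\log_2(2n)/\gamma$.*

*Proof.* We have $k_{t,\theta}\ge2\min(p_\theta,1-p_\theta)$ and $\nabla k_{t,\theta}=2\xi_t\nabla p_\theta$. So $\|\nabla k_{t,\theta}\|\le\kappa k_{t,\theta}$ in both cases. The martingale increments $\zeta_t$ in Eq. (2) of Appendix A are then bounded by $\kappa$, which gives $\mathbb E|\sum_t\zeta_t|\le\kappa\sqrt T$. For the second claim, replace $4c$ by $\kappa$ in the proof of Theorem 1(c). ∎

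## 4 Tightness of the Conditions

Let $T'$ be the largest odd integer not exceeding $T$, and put

$$B_T=T'\binom{T'-1}{(T'-1)/2}2^{1-T'}.$$

By Stirling's formula, $B_T\sim\sqrt{2T/\pi}\sim H_T$.

**Theorem 2.** *In each case below there is an instance with $d=1$ that satisfies the standing assumptions, and on which RRM fails to converge from an interval of initial points.*

*(a) Any $T$ and any $q>1/T$, with stationary dynamics on $4$ values.*

*(b) Any $T$ and any $q>1/B_T$, with logistic decisions and stationary dynamics.*

*(c) Any sufficiently large $n$, some $q\le1400/n^2$ and some horizon, with logistic decisions and stationary dynamics on at most $n$ values.*

*(d) Any $q>0$ and some horizon, with logistic decisions and time-dependent dynamics on $6$ values.*

The proof is in Appendix D. Parts (a)–(c) match Theorem 1 exactly, asymptotically and up to $O(\log n)$, respectively. Parts (a), (b) and (d) show that a horizon-free threshold needs a restriction on the decisions, on the number of values and on time dependence.

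The instances use only the long-term fairness loss, with a linear surrogate and a ridge penalty. They allow arbitrarily large $\beta$ with $m=2/\beta$. They can therefore be made to satisfy $2mcT<\beta/\gamma$, which justifies the correction noted in the introduction.

## 5 Conclusions and Future Work

For logistic decisions, the convergence threshold of RRM decreases only as the inverse square root of the horizon. With stationary dynamics on $n$ values it stays bounded away from zero, and its worst case over horizons is $n^{-2}$ up to a factor $O(\log n)$.

We have not closed this logarithmic gap. The joint dependence on $n$ and $T$ also remains open: Theorem 1(c) improves on Theorem 1(b) only for $T$ of order $n^4\log^2n$ or more, and the example in Theorem 2(c) has an exponentially long horizon. We do not treat sampling error or error in the causal model.

## Ethics Statement

These results concern the convergence of training. A stable point need not minimize the performative objective or meet a prescribed fairness threshold, so its fairness must be checked separately.

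## Appendix A: Proof of Lemma 2

**(a)** We have $\|\nabla k_{t,\theta}\|=2|\xi_t|\,\|\nabla p_\theta\|\le2c$. From any $x$, the transition laws under $\theta$ and $\theta'$ are thus within $c\|\theta-\theta'\|$ in total variation. Couple the two processes step by step and take a union bound over the $T$ transitions.

**(b)** If $f(x)\ne0$, some parameter gives $p_\theta(x)=1/2$. Definition 1 at that parameter yields $\|f(x)\|\,|\xi_t(x,x')|\le4c$. This inequality is trivial when $f(x)=0$.

Fix $\theta$ and a unit vector $v$. Put $r=2p_\theta(x)-1$ and

$$\zeta_t=\partial_v\log k_{t,\theta}=\frac{(1-r^2)\langle v,f(x)\rangle\,\xi_t}{2(1+r\xi_t)}.$$

Since $1-r^2\le1-r^2\xi_t^2$, we get $|\zeta_t|\le2c(1-r\xi_t)\le4c$. This proves the last claim of the lemma. Using $\int\xi_t\,d\bar P_t=0$ and $(1-r\xi_t)(1+r\xi_t)\le1$, we also get

$$\int\zeta_t\,k_{t,\theta}\,d\bar P_t=0,\qquad\int\zeta_t^2\,k_{t,\theta}\,d\bar P_t\le4c^2\int(1-r\xi_t)\,d\bar P_t=4c^2.\tag{1}$$

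The path has density $W_\theta=\prod_tk_{t,\theta}(X^t,X^{t+1})$ with respect to the process driven by the kernels $\bar P_t$. Its derivative is $\partial_vW_\theta=W_\theta\sum_t\zeta_t$. By integration along a segment and Tonelli's theorem, the Lipschitz constant of the path law is at most

$$\frac12\sup_{\theta,v}\ \mathbb E_\theta\Big|\sum_{t=1}^T\zeta_t\Big|.\tag{2}$$

By (1), $M_t=\sum_{i\le t}\zeta_i/(2c)$ is a martingale whose increments have size at most $2$ and conditional variance at most $1$. It remains to show that $\mathbb E|M_T|\le H_T$. Cauchy–Schwarz gives $\mathbb E|M_T|\le\sqrt T$.

For the other bound, let $Z$ be standard normal and put $\Phi_j(s)=\mathbb E|s+\sqrt j\,Z|$ for $j\ge1$. The function $\Phi_j''$ is twice the $N(0,j)$ density, so $\Phi_j''\ge0$ and $|\Phi_j'''|\le1/(2j)$. Conditionally on the past, an increment $\delta$ of $M$ has $\mathbb E|\delta|^3\le2$. Also $\mathbb E|Z|^3\le2$. Two Taylor expansions give

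$$\mathbb E\,\Phi_j(s+\delta)\le\Phi_j(s)+\tfrac12\Phi_j''(s)+\frac1{6j}\le\mathbb E\,\Phi_j(s+Z)+\frac1{3j}=\Phi_{j+1}(s)+\frac1{3j}.$$

Removing the increments from last to first, we obtain

$$\mathbb E|M_T|\le\mathbb E\,\Phi_1(M_T)\le\Phi_{T+1}(0)+\sum_{j=1}^T\frac1{3j}\le\sqrt{2(T+1)/\pi}+\tfrac13(1+\ln T).\qquad∎$$

## Appendix B: Proof of Lemma 3

Assume $n\ge2$. Let $\pi$ be the stationary distribution of $N$, and put $F(x,y)=\pi(x)N(x,y)$. Let $V$ be the space of functions with $\pi$-mean zero. The operator $L=I-N$ preserves $V$ and has eigenvalues $1-\mu_j$ there.

Both marginals of $F$ equal $\pi$. So, for real $f$ and $g$, the symmetric and antisymmetric parts of $\langle Lf,g\rangle_\pi$ are

$$\mathcal E(f,g)=\frac12\sum_{x,y}F(x,y)(f(x)-f(y))(g(x)-g(y)),$$

$$\mathcal A(f,g)=\frac12\sum_{x,y}F(x,y)\big(f(x)g(y)-f(y)g(x)\big).$$

The form $\mathcal E$ is positive definite on $V$. Use $\mathcal E$-orthonormal coordinates on $V$, and let the vector $v_x$ represent evaluation at $x$. With $u\wedge v=uv^\top-vu^\top$, the matrix of $\mathcal A$ is

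$$A=\frac12\sum_{x,y}F(x,y)\,v_x\wedge v_y.$$

**Step 1: $\|A\|_*\le(n-1)\log_2n$.** The quantity

$$\mathcal R(x,y)=\|v_x-v_y\|^2=\sup_{f\in V\setminus\{0\}}\frac{(f(x)-f(y))^2}{\mathcal E(f,f)}$$

is the effective resistance in the network with conductances $(F(x,y)+F(y,x))/2$. Effective resistance in a connected network satisfies the triangle inequality (Klein and Randić 1993). Summing the formula for $\mathcal E(f,f)$ over an $\mathcal E$-orthonormal basis gives Foster's identity,

$$\frac12\sum_{x,y}F(x,y)\,\mathcal R(x,y)=n-1.\tag{3}$$

For a simple directed cycle $C$, put $A_C=\sum_{(x,y)\in C}v_x\wedge v_y$ and $\mathcal R(C)=\sum_{(x,y)\in C}\mathcal R(x,y)$. Replacing two consecutive edges $(x,y),(y,w)$ by $(x,w)$ subtracts from $A_C$ the matrix

$$v_x\wedge v_y+v_y\wedge v_w-v_x\wedge v_w=(v_y-v_x)\wedge(v_w-v_y).$$

Its nuclear norm is at most $2\|v_y-v_x\|\,\|v_w-v_y\|\le\mathcal R(x,y)+\mathcal R(y,w)$.

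On a cycle with $k\ge3$ edges, make this replacement for $\lfloor k/2\rfloor$ disjoint pairs of edges. This changes $A_C$ by at most $\mathcal R(C)$ in nuclear norm and leaves $\lceil k/2\rceil$ edges. By the triangle inequality it does not increase $\mathcal R(C)$. After at most $\log_2n$ such rounds, at most two edges remain, and then $A_C=0$. Hence the original cycle satisfies $\|A_C\|_*\le\mathcal R(C)\log_2n$.

Since $F$ is a circulation, it is a nonnegative combination of simple directed cycles, including loops. Summing over these cycles and using (3) proves the claim.

**Step 2: passing to eigenvalues.** We use a known majorization of eigenvalue arguments (see Furtado and Johnson 2001) and include its proof.

On the complexification of $V$, with the inner product of $L^2(\pi)$, write $L=L_1+iL_2$ with $L_1$ positive definite and $L_2$ Hermitian. Let $b_1\ge\dots\ge b_{n-1}$ be the eigenvalues of $L_1^{-1}L_2$. The operator $iL_1^{-1}L_2$ represents $\mathcal A$ in the inner product $\mathcal E$, so $\sum_j|b_j|=\|A\|_*$.

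Order the arguments $\alpha_j=\arg(1-\mu_j)\in(-\pi/2,\pi/2)$ decreasingly. For each $k$, Schur triangularization gives a $k$-dimensional invariant subspace on which $L$ has eigenvalues $1-\mu_1,\dots,1-\mu_k$. Let $L_1'$ and $L_2'$ be the compressions of $L_1$ and $L_2$ to this subspace. Let $b_1'\ge\dots\ge b_k'$ be the eigenvalues of $(L_1')^{-1}L_2'$. The Courant–Fischer theorem gives $b_j'\le b_j$.

For $s\in[0,1]$, the eigenvalues of $L_1'+isL_2'$ lie in the open right half-plane. The sum of their principal arguments is continuous in $s$ and vanishes at $s=0$. It is an argument of

$$\det(L_1'+isL_2')=\det L_1'\cdot\prod_j(1+isb_j'),$$

so it equals $\sum_j\arctan(sb_j')$. At $s=1$ this gives

$$\sum_{j\le k}\alpha_j\le\sum_{j\le k}\arctan b_j,$$

with equality for $k=n-1$. The secant is convex on $(-\pi/2,\pi/2)$, so Karamata's inequality and Step 1 yield

$$\sum_j\sec\alpha_j\le\sum_j\sqrt{1+b_j^2}\le n-1+\|A\|_*\le(n-1)\log_2(2n).\qquad∎$$

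## Appendix C: Proof of Lemma 4

Write $A_T=\sum_{t<T}K^t\Delta K^{T-1-t}$. If $n=1$ then $\Delta=0$, so assume $n\ge2$. By linearity, it suffices to prove $\|A_T\|_\infty\le4n\log_2(2n)$ when $\Delta$ vanishes outside a single row $x$.

We may also assume that $K$ has positive entries and distinct eigenvalues. To see this, fix a stochastic matrix $K_0$ with both properties, for example a small perturbation of a triangular one with distinct diagonal entries. The pair $((1-\epsilon)K+\epsilon K_0,\,(1-\epsilon)\Delta)$ satisfies the hypotheses. The discriminant of the characteristic polynomial of its first matrix is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. It is therefore nonzero for all small $\epsilon>0$. For fixed $T$, the desired inequality passes to the limit $\epsilon\to0$.

Denote the eigenvalues of $K$ by $1,z_1,\dots,z_{n-1}$. By Perron's theorem, $|z_j|<1$.

**Step 1: reduction to a scalar sequence.** Let $(X_t)_{t\ge0}$ be the chain with matrix $K$, and let $\tau=\min\{t\ge0:X_t=x\}$. For $|z|<1$ define

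$$R=(I-zK)^{-1},\qquad g_y(z)=\mathbb E_yz^\tau,\qquad R^\circ(y,v)=\sum_{t\ge0}z^t\Pr\nolimits_y(X_t=v,\ \tau>t),$$

and

$$\psi(z)=z\,(\Delta R)(x,x)=\sum_{t\ge1}\psi_tz^t.$$

The strong Markov property gives $R(y,v)=R^\circ(y,v)+g_yR(x,v)$. In particular, $R(y,x)=g_yR(x,x)$. Since $\sum_TA_Tz^T=zR\Delta R$, we obtain

$$\sum_TA_T(u,v)z^T=zR(u,x)\sum_y\Delta(x,y)R^\circ(y,v)+g_u(z)\,\psi(z)\,R(x,v).$$

In each term, take the absolute value of the coefficient of $z^T$ and sum over $v$.

In the first term, use $|\Delta(x,y)|\le K(x,y)$. The resulting sum is the probability that the chain from $u$ visits $x$ before time $T$ and is not at $x$ at time $T$, split according to the last visit. It is at most $1$.

In the second term, the coefficients of $g_u$ are nonnegative and sum to $1$, and each coefficient of $R(x,\cdot)$ is a probability vector. Therefore

$$\|A_T\|_\infty\le1+\sum_{t\ge1}|\psi_t|.\tag{4}$$

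**Step 2: a Hankel matrix.** We have $\psi_{t+1}=(\Delta K^t)(x,x)$. The eigenvalue $1$ does not contribute, because $\Delta\mathbf 1=0$. So $\psi_{t+1}=\sum_jc_jz_j^t$ for $t\ge0$ and some constants $c_j$, with $0^0=1$. In particular, $\psi$ is analytic on a neighborhood of the closed unit disc.

Let $\mathcal U\subset\ell^2$ be the span of the sequences $(z_j^t)_{t\ge0}$. It has dimension $n-1$ and is closed under conjugation. The matrix $\Gamma=(\psi_{s+t+1})_{s,t\ge0}$ is real and symmetric, and its range lies in $\mathcal U$. Hence $\Gamma=\sum_i\lambda_ie_ie_i^\top$ for a real orthonormal basis $e_1,\dots,e_{n-1}$ of $\mathcal U$. Cauchy–Schwarz gives the standard estimate (cf. Boyd and Doyle 1987)

$$\sum_{t\ge1}|\psi_t|=\sum_{s\ge0}\big(|\Gamma_{s,s}|+|\Gamma_{s,s+1}|\big)\le2\sum_i|\lambda_i|.$$

Identify each sequence with its generating function, and let $\int$ denote the average over the unit circle. Then

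$$\lambda_i=e_i^\top\Gamma e_i=\int\overline{\psi(z)}\,z\,e_i(z)^2.$$

On the other hand, $\int\psi(z)\,z\,e_i(z)^2=0$ by analyticity. Subtracting gives $|\lambda_i|\le2\int|\operatorname{Im}\psi|\,|e_i|^2$.

The function $\sum_i|e_i(z)|^2$ is the same for every orthonormal basis of $\mathcal U$. As the set $\{z_j\}$ is closed under conjugation, one such basis is the Takenaka–Malmquist system

$$\frac{\sqrt{1-|z_j|^2}}{1-\bar z_jz}\prod_{l<j}\frac{z-z_l}{1-\bar z_lz},\qquad j=1,\dots,n-1.$$

On the unit circle, the squared modulus of its $j$th member is the Poisson kernel $\mathcal P_j(z)=(1-|z_j|^2)/|1-\bar z_jz|^2$. Consequently,

$$\sum_{t\ge1}|\psi_t|\le4\sum_j\int|\operatorname{Im}\psi|\,\mathcal P_j.\tag{5}$$

**Step 3: a harmonic majorant.** Define

$$\nu_\pm(z)=z\sum_y(K\pm\Delta)(x,y)\,g_y(z),\qquad a_\pm=1-\nu_\pm.$$

The rows $(K\pm\Delta)(x,\cdot)$ are probability vectors. So $\nu_\pm$ are generating functions of probability distributions on the positive integers, and $\operatorname{Re}a_\pm>0$ in the open disc.

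The first return time to $x$ has generating function $(\nu_++\nu_-)/2$. Hence $R(x,x)=2/(a_++a_-)$, and

$$\psi=\frac{a_--a_+}{a_++a_-},\qquad1-\psi^2=\frac{4a_+a_-}{(a_++a_-)^2}.$$

In the open disc, $\psi$ takes no real value $w$ with $|w|\ge1$. Such a value would give $(1+1/w)a_++(1-1/w)a_-=0$, although the left side has positive real part. Thus $1-\psi^2$ avoids $(-\infty,0]$. With the principal square root,

$$U=\operatorname{Re}\sqrt{1-\psi^2}$$

is nonnegative, harmonic in the open disc and continuous on its closure. Moreover,

$$2U^2=|1-\psi^2|+1-\operatorname{Re}\psi^2\ge|\psi|^2-\operatorname{Re}\psi^2=2(\operatorname{Im}\psi)^2.$$

Poisson's formula therefore bounds the $j$th integral in (5) by $U(z_j)$.

Put $Q_\pm=|a_\pm|/\operatorname{Re}a_\pm$. Since $|a_++a_-|\ge2\sqrt{\operatorname{Re}a_+\operatorname{Re}a_-}$, we have, in the open disc,

$$U\le\frac{2\sqrt{|a_+a_-|}}{|a_++a_-|}\le\sqrt{Q_+Q_-}\le\frac{Q_++Q_-}2.$$

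It follows that

$$\sum_{t\ge1}|\psi_t|\le2\sum_j\big(Q_+(z_j)+Q_-(z_j)\big).\tag{6}$$

**Step 4: applying Lemma 3.** Each matrix $\nu_\pm(K)$ is a mixture of $K,K^2,\dots$, so it is stochastic with positive entries. Its eigenvalues are $1,\nu_\pm(z_1),\dots,\nu_\pm(z_{n-1})$. Lemma 3 gives

$$\sum_jQ_\pm(z_j)\le(n-1)\log_2(2n).$$

With (4) and (6), this yields

$$\|A_T\|_\infty\le1+4(n-1)\log_2(2n)\le4n\log_2(2n).\qquad∎$$

## Appendix D: Proof of Theorem 2

**A common construction.** Take a finite automaton that reads one bit, success or failure, at each step. Give its states labels $\chi\in\{-1,1\}$. Let $\mathcal X$ consist of two copies of the automaton, indexed by $\pm$. Group $s^\pm$ starts at the initial state of copy $\pm$, and on that copy we put $f=\pm\chi$.

Let $\Lambda$ be a smooth, strictly increasing distribution function with $\Lambda(-u)=1-\Lambda(u)$ and $\Lambda'\le1/4$. For an offset $a$, set

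$$h_\theta(x)=f(x)(\theta+a),\qquad p_\theta(x)=\Lambda(h_\theta(x)).$$

The automaton reads a success when $Y^t=f(X^t)$. The bits are then independent, with success probability $\Lambda(\theta+a)$. The attributes are $c$-sensitive with $c=1/4$, and decisions are logistic when $\Lambda=\sigma$. Let $b(u)$ be the expected label after $T$ bits with success probability $\Lambda(u)$.

Given $q$, take $\gamma=1/(2q)$ and any $\beta\ge\gamma$. Put distinct attribute values at distance $m=2/\beta$, so that $\beta mc/\gamma=q$. With $\phi(u)=1-u$, the losses $\phi(\mp h_\theta(x))+\gamma\theta^2/2$ are $\gamma$-strongly convex and $\beta$-jointly smooth. Up to a constant, the regularized long-term fairness loss is

$$\frac12\Big\{\mathbb E_{s^+,\vartheta}\,\phi(-h_\theta(X^{t^*}))+\mathbb E_{s^-,\vartheta}\,\phi(h_\theta(X^{t^*}))\Big\}+\frac\gamma2\theta^2=1+(\theta+a)\,b(\vartheta+a)+\frac\gamma2\theta^2.$$

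Therefore

$$G(\vartheta)=-2q\,b(\vartheta+a).\tag{7}$$

Suppose that $b$ is strictly increasing and that $2q\,b'(u_0)>1$ for some $u_0$. Choose $a=u_0+2q\,b(u_0)$. Then $G$ is strictly decreasing, its only fixed point is $u_0-a$, and $|G'|>1$ near that point. By injectivity, an orbit from any other point never reaches the fixed point. It cannot converge to it, because the point repels. By continuity it cannot converge elsewhere. We use this criterion for (a), (b) and (d).

**(a)** Use two states, recording whether a success has occurred, with label $1$ if it has. Then $b(u)=1-2(1-\Lambda(u))^T$.

Let $\Lambda$ be the distribution function of the sum of a uniform variable on $[-2,2]$ and an independent $N(0,\epsilon^2)$ variable. At $u_0=-2+\sqrt\epsilon$ we have $\Lambda(u_0)\to0$ and $\Lambda'(u_0)\to1/4$ as $\epsilon\to0$. Hence $2q\,b'(u_0)\to qT>1$.

**(b)** Take $\Lambda=\sigma$. The automaton stores the number of bits read and the number of successes, and stops after $T'$ bits. Its final label is $1$ if successes form a majority. The probability of a majority is strictly increasing in the success probability and has derivative $B_T$ at $1/2$. So $2q\,b'(0)=qB_T>1$.

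**(c)** Take $\Lambda=\sigma$ and $a=0$, and set

$$L=\lfloor n/4\rfloor,\qquad\lambda=\lceil L^2/250\rceil,\qquad M=2^L\lambda,\qquad T=LM,\qquad r=2q=\frac2{3\lambda}.$$

For large $n$, this gives $q\le1400/n^2$.

The automaton runs in laps through phases $0,\dots,L-1$. It remembers whether all bits of the current lap have been successes. If all $L$ are successes, it spends one extra step in a waiting state of phase $0$ before starting the next lap. This takes $2L$ states, so $|\mathcal X|\le n$. If $W$ extra steps have been taken after $T$ transitions, the phase is $-W$ modulo $L$.

Let $|\vartheta|\le r$. Let $W'$ count the delayed laps among the first $M$, continuing the process as needed. It is binomial with parameters $M$ and $\sigma(\vartheta)^L$. Uniformly in $\vartheta$,

$$\mathbb EW'=\lambda(2\sigma(\vartheta))^L=\lambda+\frac{L\vartheta}{3r}+O(1),\qquad\operatorname{Var}W'\le(1+o(1))\frac{L^2}{250}.$$

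At most $M$ laps finish by time $T$. If $W'\le L^3$, then at least the first $M-L^2$ do. Hence

$$\Pr(W\ne W')\le\Pr(W'>L^3)+L^2\sigma(\vartheta)^L=o(1).$$

By Chebyshev's inequality, $|W-\mathbb EW'|<L/7$ with probability at least $1-49/250-o(1)$. This exceeds $3/4$ for large $L$. On that event, again for large $L$,

- $W-\lambda\in(0,L/2)$ if $\vartheta\in[r/2,r]$;
- $W-\lambda\in(-L/2,0)$ if $\vartheta\in[-r,-r/2]$.

Give a state of phase $j$ the label $1$ if the residue of $-j-\lambda$ modulo $L$ lies in $(0,L/2)$, and the label $-1$ otherwise. Then $b\ge1/2$ on $[r/2,r]$ and $b\le-1/2$ on $[-r,-r/2]$. Since $|b|\le1$, Eq. (7) shows that $G$ maps each of these intervals into the other. RRM alternates between them forever.

**(d)** Take $\Lambda=\sigma$ and $T=L2^L$, and divide time into blocks of length $L$. The final label is $1$ if some block consists entirely of successes.

When transitions may depend on time, three states suffice. One records that such a block has been found. The other two record whether the current block contains a failure. Then $b(u)=1-2(1-\sigma(u)^L)^{2^L}$ is strictly increasing, and

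$$2q\,b'(0)=2qL(1-2^{-L})^{2^L-1}\ge2qL/e.$$

This exceeds $1$ for large $L$. ∎
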